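# Two Sharp Thresholds Determine the Reasoning Depth of Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow-matching models are increasingly used as problem solvers, which raises the question of when extra sampling steps provide extra sequential computation. Zhang et al. (2026) proved that polynomially many vanilla steps add no power to a bounded, Lipschitz, constant-depth model, whereas self-conditioning lifts such a model to $\mathsf{PSPACE/poly}$. We locate the boundary between these two behaviors. We describe a bounded model by its modulus of continuity $\omega$ in the state, taken up to a constant factor, and by the gain $\Lambda$ of its self-conditioning loop. If $\omega$ satisfies Osgood's condition $\int_0^1 \mathrm ds/\omega(s)=\infty$ and $\Lambda<1$, the sampler stays in the circuit class of the model, even after exponentially many steps. If either condition fails, $\mathsf{AC}^0$ models decide exactly $\mathsf{PSPACE/poly}$. In particular, for every $0<\alpha<1$, the vanilla sampler with an $\alpha$-Hölder field is as powerful as the self-conditioned one. We also determine the attainable depth for every modulus, up to constant rescaling, and extend the upper bound to discontinuous fields that satisfy a one-sided condition.

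## 1 Introduction

Generative models can now solve mazes, puzzles and arithmetic problems by drawing the solution. A flow-matching sampler (Lipman et al., 2022) calls its network $K$ times in a row, so one may hope that it performs $K$ steps of reasoning. Zhang et al. (2026) examined this hope using circuit complexity. For a bounded and Lipschitz model, they showed that polynomially many vanilla steps decide no language outside the circuit class of the model. They also studied *self-conditioning* (Chen et al., 2022), which returns the latest estimate of the output to the network. With it, an $8$-Lipschitz $\mathsf{AC}^0$ model can decide any language in $\mathsf{PSPACE/poly}$.

These theorems, however, do not say where shallow behavior ends. Their authors name the Lipschitz hypothesis as a limitation and ask for other regularity conditions. The theorems also leave open what exponentially many vanilla steps can do, and how strong the feedback must be before self-conditioning helps.

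We answer all three questions. The guiding idea is that a sampler can always compute at a small enough scale, so what matters is whether it can magnify the result in unit time. Suppose that velocities at states a distance $r$ apart differ by at most $\omega(r)$. A gap then needs time at least $\int_r^1\mathrm ds/\omega(s)$ to grow from $r$ to $1$. This time diverges as $r\to0$ precisely under the uniqueness condition of Osgood (1898). The feedback loop offers a second route, which needs no magnification but forgets its contents if it is a contraction. We prove that there is no third route (Table 1).

| | gain $\Lambda<1$ (including vanilla) | gain $\Lambda\ge1$ |
|---|---|---|
| $\omega$ Osgood (e.g., Lipschitz, log-Lipschitz) | $\mathsf{AC}^0$ | $\mathsf{PSPACE/poly}$ |
| $\omega$ not Osgood (e.g., Hölder) | $\mathsf{PSPACE/poly}$ | $\mathsf{PSPACE/poly}$ |

*Table 1: The exact class decided by bounded $\mathsf{AC}^0$ models (Corollary 1). For polynomially many steps, replace $\mathsf{PSPACE/poly}$ by $\mathsf{P/poly}$.*

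We make three contributions.

- **A more general upper bound.** We extend the upper bound of Zhang et al. to every Osgood modulus, to exponentially many steps, and to contractive self-conditioning. The simulating circuit approximates the whole output for every initial noise (§3.1).
- **Matching lower bounds.** Every non-Osgood modulus lets the vanilla sampler reach $\mathsf{PSPACE/poly}$ (§3.2). Every gain $\Lambda\ge1$ does the same for the self-conditioned sampler (§3.3).
- **Quantitative and one-sided versions.** Reasoning depth is the number of terms that the series $\sum_j2^{-j}/\omega(2^{-j})$ needs to reach a constant. In the Euclidean norm, a one-sided condition gives the upper bound with no continuity assumption (§3.4).

## 2 Preliminaries

We recall the samplers and complexity classes in §2.1 and define our regularity conditions in §2.2.

### 2.1 Background

**Flow matching.** We use the finite-precision samplers of Zhang et al. (2026). Let $\delta:=2^{-b}$, $F_b:=\delta\mathbb Z$ and $\operatorname{round}_b(y):=\delta\lfloor y/\delta+1/2\rfloor$. A *model* assigns a velocity $u(x,t;w,z)\in F_b^n$ to a state $x\in F_b^n$, a time $t\in[0,1]\cap F_b$, an input $w\in\{0,1\}^m$ and an endpoint prediction $z\in F_b^n$.

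The sampler SelfCondFM draws $x_0\in(F_b\cap[-1,1])^n$ from a prior that does not depend on $w$. It sets $z_0:=0$ and $t_i:=\operatorname{round}_b(i/K)$, computes
$$
\begin{aligned}
v_i&=u(x_i,t_i;w,z_i),\\
x_{i+1}&=x_i+\operatorname{round}_b\big((t_{i+1}-t_i)v_i\big),\\
z_{i+1}&=x_i+\operatorname{round}_b\big((1-t_i)v_i\big)
\end{aligned}\tag{1}
$$
for $0\le i<K$, and returns $x_K$. The sampler VanillaFM is the case in which $u$ ignores $z$.

**Circuit complexity.** All circuit classes are non-uniform; see Arora and Barak (2009) and Vollmer (1999). We let $\mathsf D$ be any of $\mathsf{AC}^k$, $\mathsf{TC}^k$ and $\mathsf{NC}^{k+1}$, for a constant integer $k\ge0$. A *majority circuit* has NOT gates and unbounded-fan-in AND, OR and MAJORITY gates. Constant-depth transformers of logarithmic precision lie in $\mathsf{TC}^0$ (Merrill and Sabharwal, 2023).

### 2.2 Theoretical Setup and Notation

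**Parameters and acceptance.** The model, the prior and the numbers $n,b,K$ depend on $m$. We always assume $n,b\le\operatorname{poly}(m)$ and write scalars in two's complement. The norm $\|\cdot\|$ is the $\ell_\infty$ norm.

For a language $\mathcal L$, put $\chi(w):=1$ if $w\in\mathcal L$ and $\chi(w):=-1$ otherwise. The model *accepts* $\mathcal L$ if, for every $w$, with probability one all coordinates of $\chi(w)x_K$ are at least $1$. This is acceptance with margin $1$ in the sense of Zhang et al. We use their lower bound on the precision,
$$
b\ge(1+\Omega(1))\log_2K,\tag{2}
$$
but not their upper bound $b=O(\log m)$. Thus $K$ may be exponential.

**Model regularity.** A model is *$B$-bounded* if $\|u\|\le B$ everywhere, and *bounded* if this holds for a constant $B$. We always take $B\ge1$.

A *modulus* is a continuous, nondecreasing, concave function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is *Osgood* if $\int_0^1\mathrm ds/\omega(s)=\infty$. A field $f$ *has modulus* $\omega$ if $\|f(x)-f(x')\|\le\omega(\|x-x'\|)$.

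A model is *$(\omega,\Lambda)$-regular* if, for all arguments,
$$
(1-t)\,\|u(x,t;w,z)-u(x',t;w,z')\|\le\omega(\|x-x'\|)+\Lambda\|z-z'\|+\delta.\tag{3}
$$
We call $\Lambda\ge0$ the *gain*. Up to rounding, it bounds the Lipschitz constant of the loop $z_i\mapsto z_{i+1}$ in (1). The factor $1-t$ allows the velocity to lose regularity near the endpoint, and the term $\delta$ allows for rounded outputs. Nothing is assumed about the dependence on $t$ or $w$.

## 3 Two Thresholds Determine Expressive Power

We begin with the upper bound (§3.1), and then show that neither its condition on $\omega$ (§3.2) nor its condition on $\Lambda$ (§3.3) can be weakened.

### 3.1 Osgood Fields with Contractive Feedback Stay Shallow

**Theorem 1 (Upper bound).** *Fix an Osgood modulus $\omega$ and constants $B$, $\Lambda<1$ and $\varepsilon\in(0,\frac12]$. There is a constant $c_0$ such that the following hold for every $B$-bounded, $(\omega,\Lambda)$-regular model $u$ computed in $\mathsf D$.*

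*(a) If $b\ge\log_2K+c_0$, then a $\mathsf D$ circuit family maps every pair $(w,x_0)$ to a vector within $\varepsilon$ of $x_K$.*

*(b) If either that inequality or (2) holds, then any language that $u$ accepts, under any prior, lies in $\mathsf D$.*

The proof is in Appendix A.2. Theorem 1 of Zhang et al. follows from (b) by taking $\omega(r)=Lr$, a model that ignores $z$, and $b=O(\log m)$.

Like Zhang et al., we use a Picard iteration, but we need two changes. First, a circuit cannot visit exponentially many steps, so we replace the time grid by a small set of steps that represents all runs at once. Second, their factorial error estimate relies on a linear modulus and on the absence of feedback. We instead compare the error with a solution of $E'=\text{const}\cdot(\omega(E)+E)$. By concavity, each round shrinks the ratio of the two by a constant factor until it reaches one. The result is the following lemma, whose parameters need not be constant.

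**Lemma 1.** *Let $u$ be $B$-bounded and $(\omega,\Lambda)$-regular with $\Lambda<1$. Suppose that $0<2\rho<\varepsilon\le1$ and*
$$
\int_\rho^{\varepsilon/2}\frac{\mathrm ds}{\omega(s)+s}\ge\frac{16B}{(1-\Lambda)\varepsilon},\qquad K\delta\le\frac\rho8.\tag{4}
$$
*Then $x_K$ can be found to within $\varepsilon$ in $R:=\lceil\frac2{1-\Lambda}\ln\frac B\rho\rceil$ rounds. Each round makes at most $\min\{K,\;R\cdot\operatorname{poly}(m,B/\rho)\}$ parallel calls to $u$, at times that do not depend on $(w,x_0)$.*

### 3.2 Without the Osgood Condition, Vanilla Flow Matching Reaches PSPACE/poly

**Theorem 2 (Lower bound for non-Osgood moduli).** *Let $\omega$ be a modulus that is not Osgood. There is a constant $C$ such that every $\mathcal L\in\mathsf{PSPACE/poly}$ is accepted under VanillaFM, for every prior, by a $64$-bounded $\mathsf{AC}^0$ model that has modulus $C\omega$ in $x$, with $b\ge2\log_2K$.*

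*If $\mathcal L\in\mathsf{P/poly}$, one can take $K=\operatorname{poly}(m)$. If in addition $\omega(r)=r^\alpha$ with $0<\alpha<1$, one can also take $b=O(\log m)$.*

The model shrinks the initial noise to a tiny scale, computes at that scale, and magnifies the answer. Convergence of the Osgood integral makes the shrinking and the magnification fit in unit time, however small the scale is. For polynomial space, the middle phase uses a construction of Kawamura (2010). Appendix A.3 gives the details.

Zhang et al. obtained deep vanilla computations from Lipschitz constants that grow with $m$. Here one fixed modulus serves all input lengths. In particular, **their upper bound for $\mathsf{AC}^0$ becomes false when Lipschitz continuity is replaced by Hölder continuity of any exponent below one**, with all other hypotheses unchanged.

### 3.3 Self-Conditioning Reaches PSPACE/poly at Gain One

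**Theorem 3 (Lower bound for non-contractive feedback).** *Let $\Lambda\ge1$. Every $\mathcal L\in\mathsf{PSPACE/poly}$ is accepted under SelfCondFM by a bounded $\mathsf{AC}^0$ model that ignores $x$ and is $(\omega,\Lambda)$-regular for every $\omega$, with $b=2\log_2K$. For $\Lambda>1$ this holds for every prior, and for $\Lambda=1$ it holds for the prior concentrated at $0$. If $\mathcal L\in\mathsf{P/poly}$, one can take $K=\operatorname{poly}(m)$.*

We follow Zhang et al. in storing a machine tape in $z$. We lower their constant $8$ by building the tape update from minima, maxima and negations, which do not expand distances (Appendix A.4).

The three theorems combine into a classification. Let $\mathsf{FM}_{\mathsf D}(\omega,\Lambda)$ consist of the languages accepted, for some prior and some parameters satisfying (2), by a bounded $\mathsf D$ model that is $(C\omega,\Lambda)$-regular for some constant $C$.

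**Corollary 1.** *For every modulus $\omega$ and every $\Lambda\ge0$,*
$$
\mathsf{FM}_{\mathsf D}(\omega,\Lambda)=\begin{cases}\mathsf D&\text{if }\omega\text{ is Osgood and }\Lambda<1,\\ \mathsf{PSPACE/poly}&\text{otherwise.}\end{cases}
$$
*If $K$ is required to be polynomial, the same holds with $\mathsf{P/poly}$ in place of $\mathsf{PSPACE/poly}$.*

The proof is in Appendix A.5. For $\mathsf D=\mathsf{AC}^0$ the two cases differ unconditionally, since parity is not in $\mathsf{AC}^0$ (Furst et al., 1984).

### 3.4 Extensions

The threshold in $\omega$ has a quantitative form, in which the modulus may depend on $m$. Define
$$
S_\omega(J):=\sum_{j=0}^J\frac{2^{-j}}{\omega(2^{-j})}.
$$

**Proposition 1 (Depth for an arbitrary modulus).** *Let $\omega=\omega_m$ satisfy $\omega(1)\ge1$, and let $1\le J=J(m)\le\operatorname{poly}(m)$ be an integer.*

*(a) Suppose that $S_\omega(J)\ge132B$ for a constant $B$, that $K=\operatorname{poly}(m)$, and that $b\ge\log_2K+J+4$. Then any language accepted by a $B$-bounded, $(\omega,0)$-regular $\mathsf{TC}^0$ model has polynomial-size majority circuits of depth $O(J)$.*

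*(b) Suppose that $S_\omega(J)\le1/256$. Then any language with polynomial-size majority circuits of depth $J$ is accepted under VanillaFM by a $64$-bounded $\mathsf{TC}^0$ model with modulus $\omega$, with $K\le64J$ and any $b\ge J+2\log_2K$.*

For $\omega(r)=Lr$ this recovers the depth $\Theta(L)$ found by Zhang et al. For the log-Lipschitz modulus, equal to $Lr\log_2(4/r)$ on $[0,1]$, it gives depth $2^{\Theta(L)}$.

In the Euclidean norm, only the expanding part of the field needs to be controlled. Write $\langle y,y'\rangle$ for the standard inner product divided by $n$, and $|y|:=\langle y,y\rangle^{1/2}$.

**Proposition 2 (One-sided condition).** *Fix an Osgood modulus $\omega$ and a constant $B$. Let $u$ be a $B$-bounded $\mathsf D$ model that ignores $z$ and satisfies*
$$
\langle x-x',\,u(x,t;w)-u(x',t;w)\rangle\le|x-x'|\,\big(\omega(|x-x'|)+\delta\big).\tag{5}
$$
*There is a constant $c_0$ such that, if $c_0\le\log_2K\le b-c_0$, then any language accepted by $u$ lies in $\mathsf D$.*

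Condition (5) allows jumps. For example, it holds with $\omega(r)=Lr$ for a Euclidean $L$-Lipschitz field minus a subgradient of any convex function.

Finally, Theorem 1 remains true if (3) and the error in part (a) are measured in the normalized norm $n^{-1/p}\|\cdot\|_p$, for any $p\ge1$. Appendix B proves these extensions.

## 4 Related Work

**Expressiveness of iterative samplers.** The closest work is Zhang et al. (2026). Besides their computational model, we borrow their pairing of Picard iteration with approximate counting and their tape simulation. From their Proposition 4 we take the order-statistic gates and the plan of resetting, computing and amplifying. Liu (2025) gives a $\mathsf{TC}^0$ bound for diffusion with an exact score, and a Turing-complete construction when the score is unconstrained. Kou and Wang (2026) bound the number of parallel rounds from below when the score is available only as an oracle.

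**Self-conditioning.** Helbling et al. (2026) use self-conditioning as a recurrence for reasoning tasks. Yoo et al. (2026) view it as a fixed-point iteration and prove convergence at a fixed state and time when the denoiser is a contraction. Our condition $\Lambda<1$ is of the same kind. Theorem 1 shows that, for bounded Osgood models, it also limits what the whole sampler can compute.

**Complexity and numerics of differential equations.** Ko (1983) proved $\mathsf{PSPACE}$-hardness of initial value problems under a weakened Lipschitz condition, and Kawamura (2010) proved it under the Lipschitz condition itself. Both results concern exponentially small error, whereas we require a constant margin.

Several of our tools come from this field. Weighted norms for Picard iteration go back to Bielecki (1956). Random time points are standard for fields that are irregular in time (Kruse and Wu, 2017). Shih et al. (2023) applied Picard iteration to diffusion sampling, and Gupta et al. (2024) combined it with random time points. Euler's method is known to converge for discontinuous one-sided Lipschitz fields (Donchev, 2002), and Bochacik et al. (2026) analyze a randomized version under additional Hölder assumptions. Proposition 2 adapts the standard energy estimate for such fields to circuits.

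## 5 Conclusion and Discussion

Among the regularity classes (3), sampling adds power to a bounded constant-depth model in just two situations: the modulus violates Osgood's condition, or the feedback loop is not a contraction. Each gives all the power that the memory and step count of the sampler permit.

These are statements about non-uniform expressiveness, and we have not tested on which side of the thresholds trained models fall. The lower bounds are proved for the $\ell_\infty$ norm, and the boundary case $\Lambda=1$ uses a deterministic initial state. For $\omega(r)=Lr$, the proof of Proposition 2 uses $\mathrm e^{O(L)}$ rounds, and we do not know whether that dependence is necessary.

## A Proofs of the Main Theorems

### A.1 Conventions and Preliminary Facts

We write $x[p]$ for coordinate $p$ of $x$ and abbreviate $\chi=\chi(w)$. The map $\operatorname{clip}(y;a):=\max\{-a,\min\{a,y\}\}$ acts on vectors coordinatewise. Rounding is nondecreasing, fixes $F_b$, and has error at most $\delta/2$.

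**Moduli.** Concavity gives $\omega(\lambda r)\le\lambda\omega(r)$ for $\lambda\ge1$, so $r/\omega(r)$ is nondecreasing. On $[2^{-j-1},2^{-j}]$, the function $\omega$ lies between $\omega(2^{-j})/2$ and $\omega(2^{-j})$. Hence
$$
\tfrac12S_\omega(J)\le\int_{2^{-J-1}}^1\frac{\mathrm ds}{\omega(s)}\le S_\omega(J).\tag{6}
$$
We will often use the following *modulus test*: if $f$ is $\ell$-Lipschitz, $\|f\|\le\ell r$ and $\omega(r)\ge2\ell r$, then $f$ has modulus $\omega$. Indeed, $\ell d\le\omega(d)$ for $d\le r$, and $2\ell r\le\omega(d)$ for $d\ge r$.

**Arithmetic.** For scalars with polynomially many bits, $\mathsf{AC}^0$ circuits perform addition, negation, comparison and shifts, and find the minimum or maximum of polynomially many scalars. $\mathsf{TC}^0$ circuits also compute products, iterated sums and order statistics (Vollmer, 1999).

**Approximate averaging.** For any constant $\gamma>0$, $\mathsf{AC}^0$ circuits estimate the number of ones in a string to within $\gamma$ times its length (Ajtai, 1993). Let $B$ and $\eta\ge\delta$ be constants, and let $N\le\operatorname{poly}(m)$. Given at most $N$ scalars in $[-B,B]$, an $\mathsf{AC}^0$ circuit can therefore output an element of $F_b$ within $\eta$ of their sum divided by $N$. It truncates each scalar to constantly many bits, with error $\eta/4$. It then adds a constant offset, writes the results in unary and counts approximately, with error $\eta/4$. Finally it removes the offset and rounds, with error $\eta/2$. This is the argument of Lemma 3 of Zhang et al.

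**Gates.** Represent true by a positive number and false by a negative one. Extend AND, OR and NOT to the reals as minimum, maximum and negation. Extend a MAJORITY gate of fan-in $k$ as the $\lceil k/2\rceil$-th largest argument. Each extension is $1$-Lipschitz. On nonzero arguments its output has the correct sign, and has the same magnitude as one of the arguments.

### A.2 The Upper Bound

#### A.2.1 Subsampling the Trajectory

We sample the velocities of the true runs and fix one good sample by a union bound, in the manner of Adleman (1978).

**Lemma 2.** *Let $u$ be $B$-bounded and $K\delta\le\eta\le1$. There is $N_0=\operatorname{poly}(m,B/\eta)$, with $N_0\ge2B/\eta$, for which the following holds. For every $N\ge N_0$ there are indices $i_0,\dots,i_{N-1}\in\{0,\dots,K-1\}$ with*
$$
l/N-2/K<t_{i_l}<(l+1)/N\tag{7}
$$
*such that, for all $(w,x_0)$ and all $0\le i\le K$,*
$$
\Big\|x_i-x_0-\frac1N\sum_{l<k_i}v_{i_l}\Big\|\le2\eta,\qquad\text{where }k_i:=\lfloor Nt_i\rfloor.\tag{8}
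$$

*Proof.* Choose $\tau_l$ uniformly in $[l/N,(l+1)/N)$, independently for each $l$. Define $i_l$ by $\tau_l\in[t_{i_l},t_{i_l+1})$. Since $t_{i+1}-t_i\le1/K+\delta\le2/K$, this gives (7).

For a fixed run, put $v(\tau):=v_i$ on $[t_i,t_{i+1})$ and $X(t):=x_0+\int_0^tv(\tau)\,\mathrm d\tau$. Then
$$
\|x_i-X(t_i)\|\le K\delta/2\le\eta/2,\qquad\|X(t_i)-X(k_i/N)\|\le B/N\le\eta/2.
$$
For $1\le k\le N$, the vector $x_0+\frac1N\sum_{l<k}v(\tau_l)$ has mean $X(k/N)$. By Hoeffding's inequality, each coordinate deviates from its mean by more than $\eta$ with probability at most $2\exp(-\eta^2N/(2B^2))$.

There are at most $2^{m+n(b+2)}$ runs, $n$ coordinates and $N$ values of $k$. The union bound is therefore below $1$ once $N$ exceeds a polynomial in $m$ and $B/\eta$. Any outcome without a deviation satisfies (8). ∎

#### A.2.2 Proof of Lemma 1

*Proof.* Put
$$
\eta:=\frac\rho8,\quad\kappa:=\frac\varepsilon{4B},\quad A:=\frac4{1-\Lambda},\quad\theta:=\frac{1+\Lambda}2=\frac2A+\Lambda,\quad\bar\omega(s):=\omega(s)+s.
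$$
Apply Lemma 2, taking for $N$ the least power of two that is at least $N_0$.

**The iteration.** Given candidate velocities $V=(V_i)_{i<K}$, choose vectors $\hat x_i,\hat z_i\in F_b^n$ with $\hat z_0=0$ and
$$
\Big\|\hat x_i-x_0-\frac1N\sum_{l<k_i}V_{i_l}\Big\|\le\eta,\qquad\big\|\hat z_i-\hat x_{i-1}-(1-t_{i-1})V_{i-1}\big\|\le\eta.\tag{9}
$$
Rounding is one such choice, and the analysis allows any other. Start from $V^{(0)}:=0$. Define $V_i^{(\nu+1)}:=u(\hat x_i,t_i;w,\hat z_i)$, where $\hat x_i$ and $\hat z_i$ are formed from $V^{(\nu)}$. The output is $\hat x_K$, formed from $V^{(R)}$.

Few of these values have to be computed. The output reads $V^{(R)}$ only at the sampled indices $i_l$, and $V_i^{(\nu+1)}$ depends on $V^{(\nu)}$ only at the sampled indices and at $i-1$. So $V^{(\nu)}$ is needed only at the indices $i_l-j\ge0$ with $0\le j\le R-\nu$. For $\nu\ge1$ there are at most $\min\{K,RN\}$ of them.

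**The envelope.** Define $E$ on $[0,1]$ by $\int_\rho^{E(t)}\mathrm ds/\bar\omega(s)=At/\kappa$. By (4), $\rho=E(0)\le E(t)\le\varepsilon/2$. The function
$$
G:=\kappa E'=A\,\bar\omega(E)
$$
is nondecreasing and at least $\rho$. Put $\lambda_\nu:=\max\{1,\theta^\nu B/\rho\}$. We claim that
$$
(1-t_i)\|V_i^{(\nu)}-v_i\|\le\lambda_\nu G(t_i)\qquad\text{whenever }t_i\le1-\kappa.\tag{10}
$$
For $\nu=0$ this follows from $\|v_i\|\le B$.

**The inductive step.** Assume (10) for $\nu$, and write $\lambda=\lambda_\nu$ and $V=V^{(\nu)}$. Let $k\le(1-\kappa)N$ be a nonnegative integer. For $l<k$, (7) gives $t_{i_l}<(l+1)/N\le1-\kappa$, so
$$
\|V_{i_l}-v_{i_l}\|\le\lambda E'\big((l+1)/N\big).
$$
Since $E'$ is nondecreasing, $E'((l+1)/N)/N\le E((l+2)/N)-E((l+1)/N)$ for $l\le k-2$. We bound the last term, $l=k-1$, by $2B/N\le\eta$. Summing,
$$
\frac1N\sum_{l<k}\|V_{i_l}-v_{i_l}\|\le\eta+\lambda\big(E(k/N)-\rho\big).\tag{11}
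$$
Now let $t_i\le1-\kappa$. Combining (8), (9) and (11), and using $\lambda\rho\ge8\eta$, we get
$$
\|\hat x_i-x_i\|\le4\eta+\lambda\big(E(t_i)-\rho\big)\le\lambda E(t_i)-4\eta.
$$
We have $\hat z_0=z_0$. For $i\ge1$, (1) and (9) give
$$
\|\hat z_i-z_i\|\le\|\hat x_{i-1}-x_{i-1}\|+(1-t_{i-1})\|V_{i-1}-v_{i-1}\|+2\eta\le\lambda\big(E(t_i)+G(t_i)\big).
$$
Insert both bounds into (3), with $E$ and $G$ evaluated at $t_i$. Concavity and $\delta\le\rho\le\bar\omega(E)$ yield
$$
\begin{aligned}
(1-t_i)\|V_i^{(\nu+1)}-v_i\|&\le\omega(\lambda E)+\Lambda\lambda(E+G)+\delta\\
&\le\lambda\big(2\bar\omega(E)+\Lambda G\big)=\theta\lambda G.
\end{aligned}
$$
As $\theta\lambda_\nu\le\lambda_{\nu+1}$, this proves (10).

**The endpoint.** Since $\theta\le\mathrm e^{-(1-\Lambda)/2}$, we have $\lambda_R=1$. Apply (11) to $V^{(R)}$ with $k=\lfloor(1-\kappa)N\rfloor$. At most $\kappa N+1$ samples remain, and together they contribute at most $2B\kappa+2B/N\le\varepsilon/2+\eta$. With (8) and (9),
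$$
\|\hat x_K-x_K\|\le3\eta+(\eta+\varepsilon/2-\rho)+(\varepsilon/2+\eta)\le\varepsilon.\qquad∎
$$

#### A.2.3 Proof of Theorem 1

*Proof.* (a) On $[0,1]$ we have $s\le\omega(s)/\omega(1)$, so $\omega(s)+s$ is also Osgood. Some constant $\rho>0$ therefore satisfies the integral condition in (4). Put $c_0:=\log_2(8/\rho)$, which gives the other condition.

In the proof of Lemma 1, $R$ and $\eta$ are now constant and $N$ is polynomial. Hardwire the required indices, their times and the numbers $k_i$. Approximate averaging and one addition compute each $\hat x_i$ in $\mathsf{AC}^0$. To compute $\hat z_i$, truncate each coordinate of $V_{i-1}$ to constantly many bits, with error at most $\eta/2$. Then look up its rounded product with $1-t_{i-1}$ in a table and add $\hat x_{i-1}$. These choices satisfy (9).

The circuit has constantly many layers, each made of polynomially many copies of $u$ and of $\mathsf{AC}^0$ circuits. It thus lies in $\mathsf D$.

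(b) Hardwire an initial state of positive probability. At lengths $m$ with $b\ge\log_2K+c_0$, the sign of the first coordinate of the vector in (a) decides the language.

At all but finitely many of the other lengths, (2) gives $(1+c)\log_2K\le b<\log_2K+c_0$ for a constant $c>0$. Both $K$ and $b$ are then bounded. We unroll (1), using constant-size tables for the arithmetic. ∎

### A.3 The Lower Bound for VanillaFM

#### A.3.1 Shrinking and Magnifying

Put $r_j:=2^{-j}$ and $r:=r_J$. In this subsection and the next, $K$ is a power of two and
$$
J\ge1,\qquad S_\omega(J)\le\tfrac1{32},\qquad K\ge32J,\qquad b\ge J+2\log_2K.\tag{12}
$$
In particular, $t_i=i/K$ and $\omega(1)\ge32$. A model reads the step number $\lfloor Kt\rfloor$ from the bits of $t$.

A *core* for $\mathcal L$ consists of a coordinate $*$ and $K/4$ fields $f_i(x;w)\in F_b^n$, each $64$-bounded and of modulus $\omega$ in $x$. We require that, from any $x\in F_b^n$ with $\|x\|\le r$, the corresponding $K/4$ Euler steps of size $1/K$ end at a state with
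$$
\|x\|\le3,\qquad\chi\,x[*]\ge r.
$$
The complexity of the core is that of the map $(i,x,w)\mapsto f_i(x;w)$.

**Lemma 3.** *Assume (12). If $\mathcal L$ has an $\mathsf{AC}^0$ or $\mathsf{TC}^0$ core, then a $64$-bounded model of the same class, with modulus $\omega$, accepts $\mathcal L$ under VanillaFM for every prior.*

*Proof.* For $1\le j\le J$, let $T_j$ be the least number of the form $2^k$, $k\in\mathbb Z$, that is at least $\max\{2r_j/\omega(r_j),\,r_j/32,\,1/K\}$. Each $T_j$ is a multiple of $1/K$, and
$$
\sum_{j=1}^JT_j\le2\Big(2S_\omega(J)+\frac1{32}+\frac JK\Big)\le\frac14.
$$
Put $g_j(y):=\operatorname{clip}(y;r_j)/T_j$. This map sends $F_b$ into $F_b$, is $32$-bounded, and has modulus $\omega$ by the modulus test. The model runs four phases, each of duration $1/4$. All velocities not specified below are zero.

**Shrinking.** For $j=1,\dots,J$ in turn, apply the velocity $-g_j(x)$ for time $T_j$. Consider one coordinate $y$. If $|y|\ge r_j$, a step moves it toward $0$ by exactly $r_j/(KT_j)$, which belongs to $F_b$ and is at most $r_j$. If $|y|<r_j$, the increment lies between $0$ and $-y$, both before and after rounding.

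Thus $|y|$ never increases, and the $KT_j$ steps of stage $j$ turn the bound $|y|\le2r_j$ into $|y|\le r_j$. Since $\|x_0\|\le2r_1$, the phase ends with $\|x\|\le r$.

**Computing.** Run the core.

**Magnifying.** For $j=J,\dots,1$ in turn, give coordinate $*$ the velocity $g_j(x[*])$ for time $T_j$. If $\chi x[*]\ge r_j$ when stage $j$ begins, the velocity is $\chi r_j/T_j$ throughout. The stage then ends with $\chi x[*]\ge2r_j$. So the phase ends with $\chi x[*]\ge1$.

**Broadcasting.** Give every coordinate the velocity $16\operatorname{clip}(x[*];1)$. This field passes the modulus test because $\omega(1)\ge32$. Every coordinate of $\chi x$ starts at $-3$ or more and increases by $4$, so the model accepts $\mathcal L$.

Outside the core, the model only compares $t$ with $O(J)$ hardwired times, clips, shifts and negates. These operations lie in $\mathsf{AC}^0$. ∎

#### A.3.2 Two Cores

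**Lemma 4.** *Assume (12), $\omega(r)\ge4Kr$ and $Kr\le32$. If $\mathcal L$ has polynomial-size majority circuits of depth at most $K/4$, then it has a $\mathsf{TC}^0$ core. If the circuits use no MAJORITY gates, the core is in $\mathsf{AC}^0$.*

*Proof.* Use one coordinate for each gate, and let $*$ be the output gate. Read a gate $g'$ as $\operatorname{clip}(x[g'];r)$ and an input bit as $r\operatorname{clip}(2w_j-1;1)$. For a gate $g$, let $\hat g$ be its real extension applied to these readings of its arguments. In the $\ell$-th step, give each gate $g$ of depth $\ell$ the velocity $2K\hat g$, and give all other coordinates velocity zero.

By induction on $\ell$, $\hat g=\pm r$ with the correct sign at that step. The step adds exactly $\pm2r$ to a coordinate of magnitude at most $r$. From then on the coordinate has the correct sign and magnitude in $[r,3r]$.

Each field is $2K$-Lipschitz and bounded by $2Kr\le64$, so it passes the modulus test. Its complexity follows from Appendix A.1. ∎

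Since $2r\le1$, the same test gives the modulus jointly in $(x,w)$ when $w$ ranges over $F_b^m$. This is the form in which Zhang et al. impose regularity.

The second core evaluates a quantified formula by computing and uncomputing its subformulas at rapidly decreasing scales. This scheme is due to Kawamura (2010, Lemmas 4.1 and 4.7). We give a version that lies in $\mathsf{AC}^0$ and tolerates the noise left by the shrinking phase.

**Lemma 5.** *For every $\mathcal L\in\mathsf{PSPACE/poly}$ there is $1\le P\le\operatorname{poly}(m)$ such that, under (12) with $K=8^{P+3}$ and $J=(P+1)(3P+10)+1$, the language $\mathcal L$ has an $\mathsf{AC}^0$ core.*

*Proof.* Apply the reduction of Stockmeyer and Meyer (1973) with the advice hardwired. It gives quantifiers $\mathsf Q_p$ and a polynomial-size CNF $\phi$, depending only on $m$, such that
$$
w\in\mathcal L\iff\mathsf Q_Py_P\cdots\mathsf Q_1y_1\ \phi(w,y).
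$$
Let $\phi_p(y_{>p})\in\{\pm1\}$ be the truth value after quantifying $y_1,\dots,y_p$, so that $\phi_P=\chi$. Put $s_p:=(2K)^{-p}$. The choice of $J$ gives $r=s_{P+1}/2$. We use coordinates $1,\dots,P+1$, with $*=P+1$.

**Reading and writing.** Put $q_p:=1$ if $\mathsf Q_p=\exists$ and $q_p:=-1$ otherwise. Define
$$
\beta_0:=\tfrac12\phi_0(y),\qquad\beta_p:=\operatorname{clip}\big(x[p]+q_ps_p;\ s_p/2\big)\quad(1\le p\le P).
$$
Let $\Sigma_p(y_{>p}):=\phi_{p-1}(0,y_{>p})+\phi_{p-1}(1,y_{>p})$. The number $\Sigma_p+q_p$ is odd and has the sign of $\phi_p$. As $r\le s_p/2$, it follows that
$$
\big|x[p]-s_p\Sigma_p(y_{>p})\big|\le r\quad\Longrightarrow\quad\beta_p=\tfrac12s_p\,\phi_p(y_{>p}).\tag{13}
$$
A *write* at level $p$ with sign $\sigma$ is one step in which coordinate $p$ has velocity $\sigma\beta_{p-1}$ and the others have velocity zero. If $\beta_{p-1}=\frac12s_{p-1}\phi_{p-1}$, the write adds exactly $\sigma s_p\phi_{p-1}\in F_b$. Its field is $1$-Lipschitz and $1$-bounded, so it has modulus $\omega$.

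**The schedule.** We define programs $\Pi_p(y_{>p},\sigma)$ of $8^p$ steps. The program $\Pi_0$ is one idle step. For $p\ge1$, the program $\Pi_p$ has eight slots of $8^{p-1}$ steps each. It runs the following four slots with $y_p=0$ and then again with $y_p=1$:

1. the program $\Pi_{p-1}(y_{\ge p},+)$;
2. a write at level $p$ with sign $\sigma$, padded with idle steps;
3. the program $\Pi_{p-1}(y_{\ge p},-)$;
4. an idle slot.

Suppose that coordinates $1,\dots,p-1$ initially have magnitude at most $r$. We claim that the only net effect of $\Pi_p(y_{>p},\sigma)$ is to add $\sigma s_p\Sigma_p(y_{>p})$ to $x[p]$.

For $p=1$ this follows from the definition of $\beta_0$. For $p>1$, the induction hypothesis shows that the first slot adds $s_{p-1}\Sigma_{p-1}(y_{\ge p})$ to $x[p-1]$. By (13), the second slot adds $\sigma s_p\phi_{p-1}(y_{\ge p})$ to $x[p]$. The third slot restores $x[p-1]$. Summing over the two values of $y_p$ proves the claim.

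The core runs $\Pi_P$ with sign $+$, makes one write at level $P+1$ with sign $+$, and then idles. This fits because $8^P+1\le K/4$. By (13), it ends with $\chi x[*]\ge s_{P+1}-r=r$. Also $\|x\|\le r+2s_P\le3$.

**Circuit complexity.** Write a step number below $8^P$ in base eight as $e_P\cdots e_1$. The step is a write at level $p$ exactly when $e_p\in\{1,5\}$, all higher digits are even, and all lower digits vanish. In that case $y_j=\lfloor e_j/4\rfloor$ for $j\ge p$. The sign is negative exactly when $p<P$ and $e_{p+1}\in\{2,6\}$. These tests, the CNF and the maps $\beta_p$ all lie in $\mathsf{AC}^0$. ∎

#### A.3.3 Proof of Theorem 2

*Proof.* By (6), $S_\omega(\infty)$ is finite. Put $C:=256\,S_\omega(\infty)$, so that $S_{C\omega}(J)\le1/256$ for all $J$. We apply Lemma 3 to the modulus $C\omega$, always with $b:=J+2\log_2K$.

**Polynomial space.** Use the core of Lemma 5. Its parameters satisfy $K/32=16\cdot8^P\ge J$ and $b=O(P^2)$.

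**Polynomial time.** A language in $\mathsf{P/poly}$ has polynomial-size circuits over AND, OR and NOT, of some depth $1\le d\le\operatorname{poly}(m)$. Take $J:=d$, and let $K$ be the power of two in $[32J,64J)$. The last term of $S_{C\omega}(J)$ is its smallest, so
$$
C\omega(r)\ge256Jr\ge4Kr.
$$
Also $Kr\le64J2^{-J}\le32$. Lemma 4 supplies the core.

**Hölder moduli.** For $\omega(r)=r^\alpha$, take instead $J:=\lceil(\log_2K)/(1-\alpha)\rceil$. Here $K$ is the least power of two with $K\ge4d$ and $K\ge32J$. Then $K=O(d)$ and $b=O(\log m)$. Since $C\ge256$, we have $Cr^\alpha\ge CKr\ge4Kr$, and also $Kr\le1$. Lemma 4 again supplies the core. ∎

### A.4 The Lower Bound for SelfCondFM

We use the standard local simulation of a machine with advice, which is Lemma 4 of Zhang et al. with the tape symbols written in binary. For $\mathcal L\in\mathsf{PSPACE/poly}$ it gives $n=\operatorname{poly}(m)$, a horizon $H\le2^{\operatorname{poly}(m)}$, and configurations $c^{(i+1)}=\Phi(c^{(i)})\in\{\pm1\}^n$ with three properties:

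- each bit of $c^{(0)}$ depends on at most one bit of $w$;
- each bit of $\Phi(c)$ depends on constantly many bits of $c$;
- $c^{(i)}=\chi\mathbf 1$ for all $i\ge H$.

For $\mathcal L\in\mathsf{P/poly}$, the horizon is polynomial. We may assume that $H$ is a power of two.

*Proof of Theorem 3.* Write each bit of $\Phi$ as a constant-size formula over AND, OR and NOT, and let $\hat\Phi$ be the real extension. This map is $1$-Lipschitz. Say that $z$ *carries $c$ with amplitude $a>0$* if $c[p]z[p]\ge a$ for all $p$. In that case $\hat\Phi(z)$ carries $\Phi(c)$ with amplitude $a$.

**The model.** We will choose $\gamma$, equal to $0$ or a power of two, with $1+\gamma\le\Lambda$. We will also choose a power of two $K>H$ and bounded amplitudes $a_i\in\frac1K\mathbb Z$ with $a_i\ge1+\gamma$. Put $b:=2\log_2K$. At step $0$ the model outputs $a_0c^{(0)}$. At step $i\ge1$ it outputs
$$
\operatorname{clip}\Big(\operatorname{round}_b\big((1+\gamma)\hat\Phi(z)\big);\ a_i\Big).
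$$
This model is bounded, ignores $x$ and satisfies (3). Multiplication by $1+\gamma$ takes at most a shift and an addition, and the amplitudes below are computable from $i$ in $\mathsf{AC}^0$. So the model lies in $\mathsf{AC}^0$.

**The run.** We show by induction that $v_i=a_ic^{(i)}$, which holds for $i=0$. If it holds up to step $i$, then all updates so far are exact, and
$$
z_{i+1}=v_i+x_0+\frac1K\sum_{j<i}(v_j-v_i).\tag{14}
$$
It suffices to deduce that $z_{i+1}$ carries $c^{(i)}$ with amplitude $a_{i+1}/(1+\gamma)$. The next velocity is then $a_{i+1}c^{(i+1)}$. At the last step, $x_K=z_K$ carries $\chi\mathbf 1$ with amplitude at least $1$, which is acceptance.

**The case $\Lambda>1$.** Let $\gamma\le\min\{1,\Lambda-1\}$ be a power of two. Put $a_i:=B:=4/\gamma$ and $K:=8H/\gamma$. Only terms with $j<H$ can be nonzero in (14). For every initial state, therefore,
$$
\|z_{i+1}-v_i\|\le1+2BH/K=2.
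$$
The amplitude is at least $B-2=B(1-\gamma/2)\ge B/(1+\gamma)$, as required.

**The case $\Lambda=1$.** Here $x_0=0$. Put $\gamma:=0$, $a_i:=\max\{6-i/H,1\}$ and $K:=64H^2$. For $i<5H$, (14) gives
$$
\|z_{i+1}-v_i\|\le\frac{12\cdot5H}K\le\frac1H=a_i-a_{i+1},
$$
which is enough. For $i\ge5H$ we have $v_i=\chi\mathbf 1$. Each coordinate of $\chi\sum_{j<i}(v_j-v_i)$ is then at least
$$
-7H+\sum_{j=H}^{5H-1}\Big(5-\frac jH\Big)=-7H+(8H+2)>0.
$$
Thus $z_{i+1}$ carries $\chi\mathbf 1$ with amplitude $1=a_{i+1}$.

In both cases $K=O(H^2)$, which gives the stated parameters. ∎

### A.5 Proof of Corollary 1

*Proof.* Every $\mathcal L\in\mathsf D$ is accepted in one step by the model $u=2\chi(w)\mathbf 1$. Together with Theorem 1(b), this settles the first case.

In the second case, Theorem 2 or Theorem 3 gives the lower bound. For the upper bound, take as advice the circuit for $u$, the number $K$, and an initial state of positive probability. By (2), $K\le2^{\operatorname{poly}(m)}$. Running (1) then takes polynomial space, and it takes polynomial time when $K$ is polynomial. ∎

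## B Proofs of the Extensions

### B.1 Depth for an Arbitrary Modulus

*Proof of Proposition 1.* (a) Put $\rho:=2^{-J-1}$ and $\varepsilon:=1/2$. Since $\omega(s)\ge s$ on $[0,1]$, each term of $S_\omega$ is at most $1$, so $\rho<1/4$. By (6),
$$
\int_\rho^{1/4}\frac{\mathrm ds}{\omega(s)+s}\ge\frac12\Big(\frac{S_\omega(J)}2-\ln4\Big)\ge32B.
$$
The precision hypothesis gives $K\delta\le\rho/8$. So Lemma 1 applies with $R=O(J)$.

The number $N$ may now be exponential, but it is a power of two with polynomially many bits. After grouping equal indices, the sum in (9) is a combination of at most $K$ velocities with hardwired dyadic weights. Each round is therefore computed in $\mathsf{TC}^0$, and the sign of one output coordinate decides the language.

(b) Let $K$ be the power of two in $[32J,64J)$. As in Appendix A.3.3, the hypothesis gives (12), $\omega(r)\ge4Kr$ and $Kr\le32$. Apply Lemmas 4 and 3. ∎

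### B.2 The One-Sided Condition

*Proof of Proposition 2.* Choose $\rho\in(0,\frac14)$ with $\int_\rho^{1/4}\mathrm ds/\omega(s)\ge5$. Let $E'=5\omega(E)$ and $E(0)=\rho$, so that $E\le1/4$ on $[0,1]$. Fix a constant integer
$$
M\ge\max\Big\{\frac{5B}\rho,\ \frac{16B^2}{\rho\,\omega(\rho)}\Big\}.
$$
Put $\eta:=M^{-2}$ and $c_0:=2\log_2M$. Then $K\ge M$ and $K\delta\le\eta$. Apply Lemma 2 with a polynomial $N$ divisible by $M$, and hardwire an initial state of positive probability.

**The circuit.** For $0\le q<M$, let $I_q:=\{l:qN/M\le l<(q+1)N/M\}$. Starting from $y_0:=x_0$, compute
$$
y_{q+1}=y_q+\frac1N\sum_{l\in I_q}u(y_q,t_{i_l};w)+e_q,\qquad\|e_q\|\le\eta,
$$
where $e_q$ is the error of approximate averaging. These $M$ rounds form a $\mathsf D$ circuit.

**The error.** Put $\xi_q:=x_0+\frac1N\sum_{l<qN/M}v_{i_l}$ and $d_q:=y_q-\xi_q$. For $l\in I_q$, (7) and $K\ge M$ give $|k_{i_l}-qN/M|\le3N/M$. Hence, by (8),
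$$
\|x_{i_l}-\xi_q\|\le2\eta+3B/M\le5B/M\le\rho.
$$
We prove $|d_q|\le E(q/M)$ by induction, starting from $d_0=0$. Write $E=E(q/M)$ and $\Delta_l:=u(y_q,t_{i_l};w)-v_{i_l}$. Then $|\Delta_l|\le2B$ and $|y_q-x_{i_l}|\le2E$. Split $d_q=(y_q-x_{i_l})+(x_{i_l}-\xi_q)$ and apply (5) to the first part:
$$
\langle d_q,\Delta_l\rangle\le2E\big(\omega(2E)+\delta\big)+\frac{10B^2}M\le4E\omega(E)+\frac{11B^2}M.
$$
Let $\bar\Delta$ be the mean of the $\Delta_l$ over $I_q$. Then $d_{q+1}=d_q+\bar\Delta/M+e_q$, and the increment has norm at most $3B/M$. Expanding the square and using the choice of $M$,
$$
\begin{aligned}
|d_{q+1}|^2&\le E^2+\frac{8E\omega(E)}M+\frac{22B^2}{M^2}+2E\eta+\frac{9B^2}{M^2}\\
&\le E^2+\frac{10E\omega(E)}M\\
&\le\Big(E+\frac{5\omega(E)}M\Big)^2\le E\Big(\frac{q+1}M\Big)^2.
\end{aligned}
$$
This completes the induction.

**The decision.** By (8), $|y_M-x_K|\le1/4+2\eta\le1/2$. A coordinate at which $\chi y_M$ is not positive has error at least $1$, so such coordinates form a fraction of at most $1/4$. Approximate counting of the positive coordinates decides the language. ∎

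### B.3 Other Norms

Let $1\le p<\infty$. The proof of Lemma 1 uses only the norm axioms, condition (3), and $\ell_\infty$ bounds on the velocities and on the errors of sampling and arithmetic. Since $n^{-1/p}\|y\|_p\le\|y\|$, it applies unchanged to the normalized $\ell_p$ norm. This gives Theorem 1(a) in that norm.

For Theorem 1(b), use the constant $c_0$ that corresponds to an accuracy $\varepsilon\le1/4$. The fraction of coordinates with the wrong sign is then at most $4^{-p}\le1/4$, and approximate counting decides the language as in Appendix B.2. The case of bounded $K$ and $b$ does not involve the norm. ∎
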